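# One Hidden Layer per Missing Moment: The Worst-Case Depth for Monotone Activations of Linear Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We determine how many hidden layers guarantee universal approximation in $L^p(\mu)$, $1\le p<\infty$, when the activation function is continuous, monotone, nonaffine and of at most linear growth. If the finite input measure $\mu$ has a moment of order $\gamma\ge0$, then $\max(1,\lceil p-\gamma\rceil)$ hidden layers suffice. We construct one smooth increasing activation, asymptotic to the identity, for which this number is optimal for all $p$ and $\gamma$. With fewer layers, whatever their width, no nonconstant network belongs to $L^p(\mu)$ for a suitable Student distribution $\mu$. If monotonicity is dropped, or growth $|t|^{1+\varepsilon}$ is allowed, there are nonpolynomial activations and finite measures for which no depth suffices. For arbitrary continuous activations and $\gamma<p$, we give a necessary and sufficient condition for a given depth to be universal for all measures with a moment of order $\gamma$.*

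**Keywords**—Multilayer feedforward networks, Unbounded activation function, Heavy-tailed inputs, $L^p(\mu)$ approximation, Depth hierarchy, Lower bounds.

## 1. INTRODUCTION

Hornik (1991) proved that one hidden layer with a bounded nonconstant activation function gives a dense subset of $L^p(\mu)$ for every finite measure $\mu$. Nothing is assumed about the tails of $\mu$. He also observed that an unbounded activation inherits this capability if some finite combination of its units is bounded and nonconstant. In that case one approximates with those networks which belong to $L^p(\mu)$.

Later theorems admit more activations but restrict the inputs. On compact sets, every continuous nonpolynomial activation will do (Leshno, Lin, Pinkus, & Schocken, 1993). For noncompact domains, see Cuchiero, Schmocker, and Teichmann (2023) and Neufeld and Schmocker (2024). The latter prove density with one hidden layer for continuous nonpolynomial activations that are $o(|t|^\beta)$, provided that $\mu$ has a moment of order $\beta p$. For an activation which grows linearly, this requires a moment of order greater than $p$.

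Depth plays no part in these theorems. The depth separations of Eldan and Shamir (2016) and Telgarsky (2016) concern the number of units. When that number is unrestricted, differences between one and two hidden layers are known for localized approximation (Chui, Li, & Mhaskar, 1994), for Lebesgue measure on the whole space (Wang & Qu, 2019), and for uniform approximation on the whole space (van Nuland, 2023).

We shall show that heavy tails make every layer matter. For continuous nonaffine monotone activations of at most linear growth, *each hidden layer replaces one moment of the input measure, and in the worst case no more than one*. If nothing is known about the tails, one hidden layer suffices for mean absolute error, two may be needed for mean square error, and $\lceil p\rceil$ is the exact requirement for $L^p$ error. We also show that Hornik's condition on unbounded activations is not necessary, but that a randomized form of it is.

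## 2. RESULTS

Throughout, $\psi:R\to R$ is continuous, $k,L\ge1$ are integers, and $1\le p<\infty$. Let $\mathfrak N_k^0(\psi)=\mathfrak S_k^0(\psi)$ be the space of affine functions on $R^k$, and put

$$\mathfrak N_k^{L}(\psi)=\operatorname{span}\{1,\ \psi\circ f: f\in\mathfrak N_k^{L-1}(\psi)\},$$

$$\mathfrak S_k^{L}(\psi)=\operatorname{span}\{f,\ \psi\circ f: f\in\mathfrak S_k^{L-1}(\psi)\}.$$

The first space consists of the standard networks with $L$ hidden layers of arbitrary width. The second, larger space also allows connections which skip layers.

A space of networks is *universal* in $L^p(\mu)$ if its intersection with $L^p(\mu)$ is dense in $L^p(\mu)$. It is *trivial* in $L^p(\mu)$ if only its constant members belong to $L^p(\mu)$. In the trivial case every nonconstant network is at infinite distance from every target in $L^p(\mu)$.

A Borel measure $\mu$ on $R^k$ has a *moment of order* $\gamma\ge0$ if $\int(1+|x|)^\gamma d\mu<\infty$. For $\gamma=0$ this just says that $\mu$ is finite. We write $s_+=\max(s,0)$.

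**Theorem 1:** *Suppose that $\psi$ is not affine and that its total variation on $[-r,r]$ is $O(r)$ as $r\to\infty$. (The variation bound holds if $\psi$ is monotone and $\psi(t)=O(|t|)$.) Then $\mathfrak N_k^L(\psi)$ is universal in $L^p(\mu)$ whenever $\mu$ has a moment of order $(p-L)_+$.*

For $\nu>0$, let $\tau_\nu$ be the Student distribution on $R^k$, with density proportional to $(1+|x|^2/\nu)^{-(k+\nu)/2}$. It has moments of exactly the orders less than $\nu$. Our main result is the following lower bound.

**Theorem 2:** *There is a nonaffine $\psi\in C^\infty(R)$, with $\psi'\ge1/2$ and $\psi(t)/t\to1$ as $|t|\to\infty$, such that $\mathfrak S_k^L(\psi)$ is trivial in $L^p(\tau_\nu)$ for all $k,L,p,\nu$ with $0<\nu<p-L$.*

**Corollary.** *Fix $k$, $p$ and $\gamma\ge0$. The least $L\ge1$ such that $\mathfrak N_k^L(\psi)$ is universal in $L^p(\mu)$, for all nonaffine monotone $\psi$ of at most linear growth and all $\mu$ with a moment of order $\gamma$, is*

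$$\max(1,\lceil p-\gamma\rceil).$$

Indeed, Theorem 1 applies if $L\ge p-\gamma$. Otherwise Theorem 2 applies with $\gamma<\nu<p-L$.

Outside the class of Theorem 1, depth may be of no help.

**Theorem 3:** *In each of the following cases there is a nonpolynomial $\psi\in C^\infty(R)$ with the stated properties.*

*(a) $|\psi(t)|\le|t|$, and $\mathfrak S_k^L(\psi)$ is trivial in $L^p(\tau_\nu)$ for all $k,L$ and all $\nu<p$.*

*(b) $|\psi(t)|\le H(|t|)$, where $H\ge0$ is any prescribed nondecreasing unbounded function. Moreover, for every $k$ there is a probability measure $\mu$ with positive density such that $\mathfrak S_k^L(\psi)$ is trivial in $L^1(\mu)$ for all $L$.*

*(c) $\psi$ is strictly increasing and $O(|t|^{1+\varepsilon})$, where $\varepsilon>0$ is prescribed, and the second assertion of (b) holds.*

A *random network* $F$ in $\mathfrak N_1^L(\psi)$ is obtained by fixing the layer widths and drawing the weights and biases from a compactly supported probability distribution.

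**Theorem 4:** *Let $0\le\gamma<p$. Suppose that there is a random network $F$ in $\mathfrak N_1^L(\psi)$ such that*

$$t\mapsto EF(t)\ \text{ is nonconstant},\qquad \sup_t\frac{E|F(t)|^p}{(1+|t|)^\gamma}<\infty. \tag{1}$$

*Then $\mathfrak N_k^L(\psi)$ is universal in $L^p(\mu)$ for all $k$ and all $\mu$ with a moment of order $\gamma$. If there is no such $F$, then for every $k$ there is a measure $\mu$, with full support and a moment of order $\gamma$, such that $\mathfrak N_k^L(\psi)$ is trivial in $L^p(\mu)$.*

## 3. DISCUSSION

Theorems 1 and 2 give an infinite hierarchy for a single activation and a single input distribution. Take $\psi$ from Theorem 2, the Cauchy distribution $\tau_1$, and $p=L+3/2$. Networks with $L+1$ hidden layers approximate every target, while networks with $L$ hidden layers approximate only constants. We know of no earlier example in which density requires arbitrarily large finite depth although the width is unrestricted.

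Already for one hidden layer, Theorem 1 lowers the moment required by Neufeld and Schmocker (2024) to $p-1$, for the activations that it covers. Theorem 3(a) shows that a linear growth bound alone cannot give an order below $p$, at any depth. By Theorem 3(b), boundedness in Hornik's theorem cannot be replaced by any unbounded growth restriction, even if we discard the nonintegrable networks and add layers.

The exchange of layers for moments has a simple source. If $\psi$ is monotone and grows linearly, the difference $\psi(t+1)-\psi(t)$ can be of size $r$ on $[-r,r]$, but only on a fraction $O(1/r)$ of that interval. After $L$ such differences have been composed with random weights, an input of size $r$ therefore contributes $O(r^{(p-L)_+})$ to the expected $p$th power of the output. The harder task is to show that no cancellation, among any number of units, does better. For this we place steep ramps in $\psi$ and find, for every nonconstant network, inputs which drive a whole path of units through ramps at once.

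For the activation of Theorem 2, every nonconstant network of every depth is unbounded, since bounded functions belong to all $L^p(\tau_\nu)$. Nevertheless, one hidden layer is universal in $L^1(\mu)$ for all finite $\mu$. Hence Hornik's condition is not necessary. Theorem 4 with $\gamma=0$ supplies the exact replacement, which is boundedness of the $p$th moment of a random network.

Several ingredients are borrowed. Forming bounded units from differences of unbounded ones is classical; see Mhaskar and Micchelli (1992). Our positive results reduce to Hornik's theorem by averaging, and the converse in Theorem 4 is a minimax argument. The constructions use the standard devices of inspecting random variables only when they are needed and taking a union bound over a net. Following ramps through the layers resembles Fefferman's (1994) use of singularities to reconstruct a network.

### Concluding Remark

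The lower bounds describe the worst activation in a class. For nonaffine Lipschitz activations, such as the rectifier, some difference is bounded and nonconstant, and one hidden layer always suffices. We have not decided the borderline case $\nu=p-L$ in Theorem 2, or whether the growth in Theorem 3(c) can be replaced by every superlinear rate.

## 4. PROOFS

We use the following case of Theorem 1 in Hornik (1991). *If $\phi$ is continuous, bounded and nonconstant, the functions $\phi(a'x-\theta)$, $a\in R^k$, $\theta\in R$, span a dense subspace of $L^p(\mu)$ for every finite $\mu$.* (The word "unbounded" in the printed statement is a misprint, as its proof shows.)

All negative results reduce to one input variable. For a finite measure $\sigma$ on $R$, let $\sigma_k$ be the distribution of $tu$, where $t$ has distribution $\sigma$ and $u$ is independent and uniform on the unit sphere of $R^k$. If a network $f$ is nonconstant, then $t\mapsto f(tu)$ is a nonconstant network of the same kind for all $u$ in a nonempty open set. By Tonelli's theorem, triviality in $L^p(\sigma)$ implies triviality in $L^p(\sigma_k)$. In particular, $\tau_\nu=\sigma_k$ for a measure $\sigma$ which satisfies, for some $c>0$ and all $r\ge1$,

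$$\frac{d\sigma}{dt}\ge c\,r^{-1-\nu}\qquad(1\le|t|\le2r). \tag{2}$$

**Proof of Theorem 4:** Suppose that (1) holds. Then $f=EF$ is continuous, nonconstant and $O(|t|^{\gamma/p})$, so it is not affine. Hence $f(t+c)-f(t)$ is nonconstant for some $c>0$, since otherwise $f-f(0)$ would be additive. Put

$$G(t)=F(\kappa t+c)-F(\kappa t),$$

where $\kappa$ is independent of $F$ and uniform on $[1,1+\varepsilon]$. For small $\varepsilon$, the continuous function $\phi=EG$ is nonconstant. It is also bounded, because for $t\ne0$

$$\phi(t)=\frac1{\varepsilon t}\left(\int_{(1+\varepsilon)t}^{(1+\varepsilon)t+c}f(s)\,ds-\int_t^{t+c}f(s)\,ds\right).$$

Let $\mu$ have a moment of order $\gamma$, and let $g\in L^q(\mu)$, $1/p+1/q=1$, annihilate $\mathfrak N_k^L(\psi)\cap L^p(\mu)$. For fixed $a$ and $\theta$, (1) gives

$$E\int|G(a'x-\theta)|^p\,d\mu(x)<\infty.$$

Thus $G(a'x-\theta)$ almost surely belongs to $\mathfrak N_k^L(\psi)\cap L^p(\mu)$. Hölder's inequality and Fubini's theorem yield $\int\phi(a'x-\theta)g\,d\mu=0$. By Hornik's theorem $g=0$, and universality follows from the Hahn–Banach theorem.

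Now suppose that no random network satisfies (1). Write $F_w$ for the network with parameter vector $w$. For fixed layer widths, an integer $n\ge1$ and rationals $s,s'$, the set

$$Q=\{w:|w|\le n,\ F_w(s)-F_w(s')\ge1/n\}$$

is compact. Countably many nonempty sets $Q_1,Q_2,\dots$ of this form represent all nonconstant networks. Put $\Phi_t(w)=|F_w(t)|^p(1+|t|)^{-\gamma}$.

Every probability measure $\pi$ on $Q_i$ gives a random network with nonconstant mean, so $\sup_t\int\Phi_t\,d\pi=\infty$. Fix $B>0$. By weak compactness, there are $t_1,\dots,t_N$ such that the compact convex set of all vectors $(\int\Phi_{t_l}d\pi)_{l\le N}$ misses $(-\infty,B]^N$. A separating hyperplane provides a probability measure $\sigma_{i,B}$ on $\{t_1,\dots,t_N\}$ with

$$\int\Phi_t(w)\,d\sigma_{i,B}(t)>B\qquad\text{for all }w\in Q_i.$$

The measure

$$\sigma=(1+|t|)^{-\gamma}\sum_{i,j\ge1}2^{-i-j}\sigma_{i,4^j}$$

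has a moment of order $\gamma$, and no nonconstant network belongs to $L^p(\sigma)$. Take for $\mu$ the sum of $\sigma_k$ and the standard Gaussian measure. ∎

**Proof of Theorem 1:** Choose $c>0$ such that $\Delta(s)=\psi(s+c)-\psi(s)$ is nonconstant. The variation bound gives, for $r\ge1$,

$$\int_{-r}^r|\Delta(s)|\,ds\le Cr,\qquad \max_{|s|\le r}|\Delta(s)|\le Cr.$$

Hence $\int_{-r}^r(1+|\Delta|)^q\,ds\le C_q\,r^{1+(q-1)_+}$ for all $q\ge0$.

Let $(a,\theta)$ be uniform on a fixed square with sides parallel to the axes. Then $|ay-\theta|\le C(1+|y|)$, and $ay-\theta$ has density at most $C/(1+|y|)$. Therefore

$$E(1+|\Delta(ay-\theta)|)^q\le C_q(1+|y|)^{(q-1)_+}. \tag{3}$$

Define $F_0(t)=t$ and $F_j=\Delta(a_jF_{j-1}-\theta_j)$, so that $F_L\in\mathfrak N_1^L(\psi)$. An affine map can send any two distinct numbers to two points where $\Delta$ takes different values. We can therefore choose the parameters so that $F_L(0)\ne F_L(1)$.

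Now draw the pairs $(a_j,\theta_j)$ independently from small squares around these choices. By continuity, $EF_L(0)\ne EF_L(1)$. Applying (3) $L$ times, starting with the last layer, gives

$$E|F_L(t)|^p\le C(1+|t|)^{(p-L)_+}.$$

Theorem 4 completes the proof. ∎

The two constructions need some preparation. A *circuit* with $m\ge0$ units is a list of affine forms $\ell_j(y_0,\dots,y_{j-1})$, $1\le j\le m+1$. Given an activation $\psi$, it computes

$$y_0(t)=t,\qquad z_j(t)=\ell_j(y_0(t),\dots,y_{j-1}(t)),\qquad y_j(t)=\psi(z_j(t)),$$

and its output is $f=z_{m+1}$. The circuit is *reduced* if all its forms are nonconstant and $\ell_1,\dots,\ell_m$ are distinct. Every nonconstant $f\in\mathfrak S_1^L(\psi)$ is the output of a reduced circuit: a circuit for $f$ with the fewest units has no constant or repeated unit.

List the coefficients of a form in the order $1,y_0,y_1,\dots$, and call the last nonzero one *leading*. Let $K_n$ be the set of reduced circuits such that

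- $m\le n$ and all coefficients have modulus at most $n$;
- the leading coefficients of all $\ell_j$, and of all $\ell_i-\ell_j$ with $i<j\le m$, have modulus at least $1/n$.

The sets $K_n$ do not depend on $\psi$. They increase and exhaust the reduced circuits.

In the two lemmas below, $n$ is fixed, $r$ is large, and

$$\lambda=\lceil\log r\rceil.$$

Constants may depend on $n$ and on the given functions, but not on $r$ or the circuit. We fix $b\in C^\infty(R)$ with support in $(-1,1)$, $0\le b\le1$, and $b=1$ on $[-1/2,1/2]$.

Our activations will depend on independent uniform random variables, which we *inspect* one at a time. Given the past, an uninspected variable is still uniform. We use two elementary facts.

**Fact A.** Suppose that numbers $y_0,y_1,\dots$ are generated successively by a procedure which may stop. Let $\ell$ be one of the above forms $\ell_j$ or $\ell_i-\ell_j$ of a circuit in $K_n$, with last variable $y_l$. Suppose that $y_l$ has conditional density at most $D$ whenever it is generated, and that $c$ is known beforehand. Then

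$$P\big(y_l\text{ is generated and }|\ell(y)-c|\le\delta\big)\le2nD\delta.$$

Indeed, $y_l$ must fall into a known interval of length at most $2n\delta$. If instead $\ell_i-\ell_j$ is constant, its modulus is at least $1/n$.

**Fact B.** Suppose that a random activation always satisfies $|\psi(0)|\le C$ and $|\psi'(s)|\le r^2(1+|s|)$. Suppose also that each fixed circuit in $K_n$ has a certain property with probability at least $1-2^{-\lambda^2}$. Then, for large $r$, there is a realization of $\psi$ for which the output of every circuit in $K_n$ is within $1$, uniformly on $[0,r]$, of the output of a circuit having the property.

Indeed, for inputs in $[0,r]$ and coefficients in $[-n,n]$, all unit values and their derivatives with respect to the coefficients are at most $r^{O(1)}$. Thus $r^{O(1)}$ fixed members of $K_n$ approximate all the others within $1$, for every realization. The union bound applies because $r^{O(1)}2^{-\lambda^2}\to0$.

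**Lemma 1.** *Let $\phi\in C^\infty(R)$ have a bounded derivative $\phi'\ge1/2$. For all sufficiently large $r$, there are $g,J\in C^\infty(R)$ such that*

*(i) $|g^{(i)}|\le1/\lambda$ on $R$ for $0\le i\le n$;*

*(ii) $J$ is bounded, $J=0$ on $[-\sqrt r,\sqrt r]$, $|J(s)|\le2n|s|/\lambda$, and $0\le J'\le r^{1+1/n}/2$;*

*(iii) with the activation $\psi=\phi+g+J$, the output $f$ of every circuit in $K_n$ satisfies $\max_{[0,r]}|f|\ge2r^{1-1/n}$.*

**Proof:** The function $J$ will carry the ramps. The small perturbation $g$ will keep the arguments of different units apart.

*The random activation.* Define

$$\eta_0=1,\qquad \delta_j=\lambda^{-3}\eta_{j-1},\qquad \eta_j=\delta_j^{\,n+1}\quad(1\le j\le n+1),\qquad \rho=\delta_{n+1}/\lambda.$$

All these numbers are fixed powers of $\lambda$. With independent $U_{j,q}$ uniform on $[0,1]$, put

$$g(s)=\sum_{j=1}^n\eta_j\sum_{q\in Z}U_{j,q}\,b(s/\delta_j-q).$$

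Its derivatives of orders $0,\dots,n$ are $O(\delta_1)$, which gives (i).

Let $h_i=r\lambda^{-5i}$ for $0\le i\le n$, and let

$$X_i=\{x\in\lambda h_iZ:0<|x|\le\lambda r\},\qquad1\le i\le n.$$

Then $X_1\subset\dots\subset X_n$. We call the points of $X_n$ *sites*. For each site $x$, draw $v_x$ uniformly from $[x,x+1]$, independently of everything else. Fix a smooth nondecreasing $\Theta$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put

$$J(s)=\sum_{i=1}^n\sum_{x\in X_i}h_i\left[\Theta\Big(\frac{s-v_x}{\rho}\Big)-\mathbf 1_{\{x<0\}}\right].$$

The function $J$ is locally constant outside the disjoint *ramps* $[v_x,v_x+\rho]$. It rises by at least $h_i$ across the ramp of a site in $X_i$.

For large $r$ we have $\lambda h_n>2\sqrt r$, and at most $2|s|/(\lambda h_i)$ sites of $X_i$ contribute to $J(s)$. Also $J'=O(r/\rho)$. This gives (ii). Thus (i) and (ii) hold for every realization, and $\phi+g$ is increasing with derivative $O(1)$.

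To *evaluate* $\psi$ at $z$, we inspect the $U_{j,q}$ with $|z/\delta_j-q|<1$, and $v_x$ for the site within distance $2$ of $z$, if there is one. These variables determine $\psi(z)$.

*Trials.* Fix a circuit in $K_n$. Starting at the output and passing repeatedly to the last variable of the current form, we obtain a path

$$0=u_0<u_1<\dots<u_d<u_{d+1}=m+1$$

such that $y_{u_i}$ is the last variable of $\ell_{u_{i+1}}$. If $d=0$, the output is affine with slope of modulus at least $1/n$, so $\max_{[0,r]}|f|\ge r/(2n)$. Assume that $d\ge1$.

We perform $\lambda^2$ successive trials. Each trial generates *numbers* $y_0,\dots,y_{u_d-1}$, which we shall later compare with the true values $y_j(t)$. We write $z_j=\ell_j(y_0,\dots,y_{j-1})$. Step $j$ of a trial is one of the following.

- *Step on the path, $j=u_i$.* If $i=0$, let $Y_0=[0,r]$. Otherwise evaluate $\psi(z_j)$ and let $Y_i=[\psi(z_j),\psi(z_j)+h_i]$. Choose the least site $x\in X_{i+1}$ such that $v_x$ is uninspected and
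$$[x-1,x+3]\subset\ell_{u_{i+1}}(y_0,\dots,y_{j-1},Y_i). \tag{4}$$
Inspect $v_x$, and define $y_j\in Y_i$ by $\ell_{u_{i+1}}(y_0,\dots,y_j)=v_x$. Thus $z_{u_{i+1}}=v_x$.

- *Step off the path.* Stop with failure if $z_j$ is within $2\delta_j$ of a point at which $\psi$ has already been evaluated, in this or an earlier trial. Otherwise evaluate $y_j=\psi(z_j)$. Then stop with failure if $|z_j-v_x|\le\delta_{n+1}$ for some site $x$.

A trial *succeeds* if it completes all its steps without failure. Its outcome is determined by the variables inspected so far.

The site required in (4) exists. Since $|\psi(s)|\le C(1+|s|)$, the interval on the right of (4) lies in $[-Cr,Cr]$. Its length is at least $h_i/n$, and the spacing of $X_{i+1}$ is $h_i\lambda^{-4}$. Hence at least $\lambda^4/n-O(1)$ sites satisfy (4), while all trials together inspect at most $2n\lambda^2$ sites.

*Probability of failure.* Condition on all earlier trials. On the path, $y_j$ has conditional density at most $n$, since $v_x$ has density $1$. Off the path, let $q$ be an integer nearest to $z_j/\delta_j$. If the first test is passed, $U_{j,q}$ is uninspected. We inspect it last in the evaluation. It enters $y_j$ with coefficient $\eta_j$. In both cases, therefore, $y_j$ has conditional density at most $n/\eta_j$.

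There are $O(\lambda^2)$ evaluation points from earlier trials, and those of the current trial are the $z_l$ with $l<j$. Apply Fact A to $\ell_j$ and to the forms $\ell_j-\ell_l$. The first test at step $j$ then fails with probability

$$O(\lambda^2\delta_j/\eta_{j-1})=O(1/\lambda).$$

For the second test at step $j$, let $y_l$ be the last variable of $\ell_j$, and consider the inspection which determines $y_l$. There are three kinds of sites.

1. There are $O(\lambda^2)$ sites inspected before it. By Fact A they contribute probability $O(\lambda^2\delta_{n+1}/\eta_n)=O(1/\lambda)$.
2. If $l=u_i$, this inspection reveals one position $v_x$. Then $z_j-v_x=(\ell_j-\ell_{u_{i+1}})(y)$ with $j\ne u_{i+1}\le m$. Fact A gives probability $O(\lambda^{-3})$.
3. All other positions are still uniform when $z_j$ becomes known. At most one of their sites is within distance $2$ of $z_j$, so they contribute at most $2\delta_{n+1}$.

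For large $r$, each trial thus fails with conditional probability at most $1/2$. With probability at least $1-2^{-\lambda^2}$, some trial succeeds.

*Consequence of success.* Take the numbers $y_j,z_j$ of a successful trial. We construct compact intervals $[0,r]=I_0\supset I_1\supset\dots\supset I_d$ such that, for $i\ge1$,

$$\{z_{u_i}(t):t\in I_i\}=[z_{u_i},z_{u_i}+\rho],\qquad |y_j(t)-y_j|=O(\rho)\quad(t\in I_i,\ j<u_i). \tag{5}$$

Suppose that $I_i$ has been found, where $i<d$. The values of $y_{u_i}(t)$ on $I_i$ cover $Y_i$. This is clear for $i=0$. For $i\ge1$ it follows from (5), because $\psi$ rises by at least $h_i$ across that ramp.

The earlier variables are within $O(\rho)$ of their trial values on $I_i$. By (4), $z_{u_{i+1}}(t)$ therefore takes a value at most $x$ and a value at least $x+2$ there. By continuity, it maps some compact subinterval $I_{i+1}$ exactly onto $[v_x,v_x+\rho]$. Solving for the last variable of $\ell_{u_{i+1}}$ gives $|y_{u_i}(t)-y_{u_i}|=O(\rho)$ on $I_{i+1}$.

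Now take the indices $u_i<j<u_{i+1}$ in increasing order. On $I_{i+1}$, for large $r$,

$$|z_j(t)-z_j|=O(\rho)<\delta_{n+1}/2.$$

Because the second test was passed, $J$ is constant within distance $\delta_{n+1}/2$ of $z_j$. Since $\phi+g$ has derivative $O(1)$, we get $|y_j(t)-y_j|=O(\rho)$. This proves (5) for $i+1$.

On $I_d$, the variable $y_{u_d}(t)$ covers an interval of length $h_d\ge h_n$, while all other variables of the output form vary by $O(\rho)$. Hence, for large $r$,

$$\max_{[0,r]}|f|\ge\frac{h_n}{3n}\ge3r^{1-1/n}.$$

Fact B now gives (iii). ∎

**Proof of Theorem 2:** Start with $\psi_0(s)=s$. Apply Lemma 1 successively with $\phi=\psi_{n-1}$ and $r=r_n$, obtaining $\psi_n=\psi_{n-1}+g_n+J_n$.

Since $\psi_n$ is Lipschitz and the coefficients in $K_n$ are bounded, there are $\varepsilon_n>0$ and $T_n\ge r_n^2$ with the following property. If an activation is within $\varepsilon_n$ of $\psi_n$ on $[-T_n,T_n]$, then using it in place of $\psi_n$ changes the outputs of $K_n$ on $[0,r_n]$ by at most $1$. We choose each $r_n$ so large that

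$$\sqrt{r_n}>\max_{i<n}T_i,\qquad \frac{2n}{\lceil\log r_n\rceil}\le2^{-n-1}\min(1,\varepsilon_1,\dots,\varepsilon_{n-1}),\qquad r_n\ge2\sup\psi_{n-1}'+2.$$

Then all $\psi_n'\ge1/2$, and $\psi_n$ converges locally uniformly, with all derivatives, to a function $\psi$ with $\psi'\ge1/2$. The sum of the $g_n$ is bounded. Each $J_n$ is bounded and satisfies $|J_n(s)|\le2^{-n}|s|$. Dominated convergence gives $\psi(s)/s\to1$. By our choices,

$$\psi'\le r_n^{1+1/n}\ \text{ on }[-r_n^2,r_n^2],\qquad \max_{[0,r_n]}|f|\ge r_n^{1-1/n} \tag{6}$$

for all outputs $f$ of $K_n$ with activation $\psi$. In particular $\psi(t+1)-\psi(t)$ is unbounded, so $\psi$ is not affine.

Let $f\in\mathfrak S_1^L(\psi)$ be nonconstant, and write $r=r_n$. For all large $n$, $f$ is an output of $K_n$. In a fixed representation of $f$ with $L$ layers, all arguments of $\psi$ are $O(r)$ when $|t|\le2r$. By (6) and the chain rule,

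$$|f'|\le C_f\,r^{L(1+1/n)}\quad\text{on }[-2r,2r].$$

Hence $|f|\ge r^{1-1/n}/2$ on a subinterval of $[-2r,2r]$ of length at least $c_f\,r^{1-1/n-L(1+1/n)}$. For large $n$ this interval misses $[-1,1]$, where $f$ is bounded. With $\sigma$ as in (2), we obtain

$$\int|f|^p\,d\sigma\ge c\,r_n^{\,p-L-\nu-(p+L+1)/n},$$

where $c>0$ does not depend on $n$. If $\nu<p-L$, the right side tends to infinity. ∎

**Lemma 2.** *Let $\phi\in C^\infty(R)$ satisfy $|\phi'(s)|\le C(1+|s|)$. Let $A$ be nondecreasing and unbounded on $[0,\infty)$, with $0\le A(s)\le s$. Put*

$$M=16n(n+1),\qquad S_1=r/M,\qquad S_{j+1}=A(S_j/2)/M,\qquad S=S_{n+1}.$$

*For all sufficiently large $r$, there is a compactly supported $g\in C^\infty(R)$ which vanishes on $[-S/2,S/2]$ and satisfies*

$$|g(s)|\le2A(|s|),\qquad|g'(s)|\le C\lambda^3A(|s|),$$

*such that, with the activation $\phi+g$, every output of $K_n$ has modulus at least $S-1$ on at least half of $[0,r]$.*

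**Proof:** The $S_j$ decrease in $j$, and $S\to\infty$ as $r\to\infty$. Choose $T$ such that $|z_j(t)|\le T-1$ for all circuits in $K_n$, all $t\in[0,r]$, and all activations $\phi+g$ with $|g(s)|\le2|s|$. Put $\delta=\lambda^{-3}$ and

$$g(s)=\sum_{q\in Z:\ S-1\le|q|\delta\le T}A(|q|\delta-1)\,U_q\,b(s/\delta-q),$$

with independent $U_q$ uniform on $[0,1]$. Every realization has the required support and bounds.

Fix a circuit in $K_n$ and perform $\lambda^2$ trials. In each trial, draw a new independent input $y_0$ uniformly from $[0,r]$ and evaluate the circuit in order. Stop with failure if $|z_j|<S_j$ for some $j\le m+1$. Also stop with failure if some $z_j$, $j\le m$, is within $2\delta$ of an earlier evaluation point of any trial.

If $z_j$ passes both tests, the variable $U_q$ with $q$ nearest to $z_j/\delta$ is uninspected. It enters $y_j$ with coefficient at least $A(S_j/2)=MS_{j+1}$. Thus $y_j$ has conditional density at most $1/(MS_{j+1})$, and this also holds for $j=0$.

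Condition on the earlier trials. By Fact A, the first kind of failure has probability at most $(n+1)2n/M=1/8$. The second has probability $O(\lambda^2\delta)\le1/8$ for large $r$. Hence all trials fail with probability at most $4^{-\lambda^2}$.

Let $B$ be the event that $|f|<S$ on at least half of $[0,r]$. Given a realization of $g$ in $B$, all the inputs fall into $\{|f|<S\}$ with probability at least $2^{-\lambda^2}$, and then all trials fail. It follows that $P(B)\le2^{-\lambda^2}$. Apply Fact B. ∎

**Proof of Theorem 3:** We may assume that $\varepsilon\le1$. Choose $\psi_0$ and $A$ as follows.

- In (a), $\psi_0=0$ and $A(s)=s/2$.
- In (b), $\psi_0=0$ and $A(s)=\min(s,H(s))/2$.
- In (c), $\psi_0(s)=s(1+s^2)^{\varepsilon/2}$ and $A(s)=\min(s,s^{\varepsilon/2})$.

Apply Lemma 2 successively with $\phi=\psi_{n-1}$ and $r=r_n$, obtaining $\psi_n=\psi_{n-1}+g_n$. Write $S^{(n)}$ for the corresponding value of $S$. Take $r_n$ so large that $S^{(n)}\ge4^n+1$, and that $(-S^{(n)}/2,S^{(n)}/2)$ contains, for every $i<n$, the support of $g_i$ and all arguments of $\psi_i$ occurring for $K_i$ on $[0,r_i]$.

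The $g_n$ have disjoint supports, and $\psi=\psi_0+\sum g_n$ is a locally finite sum. It is smooth and obeys the required growth bound. For every nonconstant network $f$ in one variable, of any depth, and for all large $n$,

$$|f|\ge S^{(n)}-1\quad\text{on at least half of }[0,r_n]. \tag{7}$$

The same estimate holds for $\psi$ itself, which is the output of a reduced circuit. Thus $\psi\ne0$. As $\psi=\psi_0$ near the origin, $\psi$ is not a polynomial.

In (a), $S^{(n)}=c_nr_n$ with $c_n>0$ depending only on $n$. We may therefore also require $S^{(n)}-1\ge r_n^{1-1/n}$. Then (2) and (7) give $\int|f|^p\,d\sigma\ge c\,r_n^{\,p-\nu-p/n}$, which tends to infinity if $\nu<p$.

In (b) and (c), let $\sigma$ be the mixture of the uniform distributions on $[0,r_n]$ with weights $2^{-n}$. By (7), $\int|f|\,d\sigma\ge2^{n-1}$ for all large $n$. The probability measure $\mu=\sigma_k$ has a positive density and the required property.

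It remains to arrange monotonicity in (c). Here $\psi_0'(s)\ge\max(1,|s|^\varepsilon)$. For fixed $n$, the number $S^{(n)}$ grows like a positive power of $r_n$. If $r_n$ is large enough, then on the support of $g_n$

$$|g_n'(s)|\le C\lceil\log r_n\rceil^3|s|^{\varepsilon/2}\le|s|^\varepsilon/2.$$

Hence $\psi'>0$. ∎

## REFERENCES

Chui, C. K., Li, X., & Mhaskar, H. N. (1994). Neural networks for localized approximation. *Mathematics of Computation*, **63**, 607–623.

Cuchiero, C., Schmocker, P., & Teichmann, J. (2023). Global universal approximation of functional input maps on weighted spaces. arXiv:2306.03303.

Eldan, R., & Shamir, O. (2016). The power of depth for feedforward neural networks. In *Conference on Learning Theory* (pp. 907–940).

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, **10**, 507–555.

Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks*, **4**, 251–257.

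Leshno, M., Lin, V. Ya., Pinkus, A., & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, **6**, 861–867.

Mhaskar, H. N., & Micchelli, C. A. (1992). Approximation by superposition of sigmoidal and radial basis functions. *Advances in Applied Mathematics*, **13**, 350–373.

Neufeld, A., & Schmocker, P. (2024). Universal approximation results for neural networks with non-polynomial activation function over non-compact domains. arXiv:2410.14759.

Telgarsky, M. (2016). Benefits of depth in neural networks. In *Conference on Learning Theory* (pp. 1517–1539).

van Nuland, T. D. H. (2023). Noncompact uniform universal approximation. arXiv:2308.03812.

Wang, M.-X., & Qu, Y. (2019). Approximation capabilities of neural networks on unbounded domains. arXiv:1910.09293.
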